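# Hash and Invert Without Pruning: Information-Theoretic Heavy-Hitter Detection in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Given $n$ items from a domain of size $d$, a curator can find the frequent ones under $(\varepsilon,\delta)$-differential privacy with error independent of $d$. Two non-colluding servers can too, but known protocols either communicate $\Omega(d)$ bits or rely on interactive secure computation, as in the pruning step of Hash-Prune-Invert (S&P 2025).

We show that neither is necessary. In our protocol each client sends one message to each server, and one server then sends a single message to the other. Privacy holds against a computationally unbounded, active adversary that corrupts either server and any number of clients. When all parties follow the protocol and $\delta$ and the failure probability are inverse polynomial in $n$, the error margin is $O(\frac1\varepsilon\log^2 n)$, and communication and computation are polynomial in $n$ and $\log d$.

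The main ingredient is a randomized additive sketch, of size polylogarithmic in $d$, that one party makes private by adding data-independent noise. In the same parameter regime it estimates histograms with error $O(\frac1\varepsilon\log\frac1\delta)$, matching the central model. These are feasibility results, and the polynomial overhead is too large for deployment.

## 1. Introduction

In *heavy-hitter detection*, each of $n$ clients holds an item from a domain of size $d$, and we want the items held by at least $t$ clients. Differential privacy (DP) forces an *error margin* $\Delta$: only items held by more than $t+\Delta$ clients must be found. Items may be long strings, so $\Delta$ should not grow with $d$, even when $t$ is small. A trusted curator achieves $\Delta=O(\frac1\varepsilon\log\frac1\delta)$ for $\delta\le 1/n$ [4], [5].

The simplest way to replace the curator by two servers is *noisy aggregation*, the approach used with Prio [3] and Poplar [2]. Clients secret-share encodings of their items, and the servers open noisy sums. Two kinds of encoding are known.

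- One-hot vectors with bounded noise give error independent of $d$, but have length $d$ [6].
- Tries and count sketches are short, but their error grows with $d$ [1], [2], [12]. With Gaussian noise this is unavoidable: under $\rho$-concentrated DP, identifying an item takes $\Omega(\sqrt{(\log d)/\rho})$ copies of it [7].

Balle et al. [1] avoid this trade-off with *Hash-Prune-Invert* (HPI). The servers find frequent hashes, test whether each can be inverted safely, and invert those that pass. The test must run on hidden values, so HPI evaluates it by secure two-party computation, which relies on oblivious transfer. The protocols of [8], [9] also use interaction and public-key cryptography. We ask whether this is inherent:

*Can two servers detect heavy hitters with error independent of $d$, and cost polylogarithmic in $d$, by opening a single noisy sum?*

### 1.1. Our Contributions

We show that they can. Throughout, let $n\ge2$, $d\ge4$, $1/n\le\varepsilon\le1$ and $\beta,\delta\in(0,1)$. For an integer $h\ge1$, the number of public hash functions, put

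$$L=\Big\lceil\ln\frac{100hn}{\beta\delta}\Big\rceil,\qquad B=\big\lceil n(4n/\beta)^{1/h}\big\rceil,\qquad D=hB\,(\log d)^9\,L^{O(\log L)} .$$

For constant $h$ and $\beta,\delta\ge n^{-c}$, this gives $L=O(\log n)$ and $D=n^{1+(c+1)/h+o(1)}(\log d)^9$. We call the two servers the *helper* and the *leader*.

**Theorem 1 (Protocol).** *There is a protocol in which each client sends at most $D$ bits to each server, the helper sends one message of at most $D$ bits to the leader, and the leader publishes the result. All parties run in time polynomial in $D$.*

1. *It is $(\varepsilon,\delta)$-DP against a computationally unbounded, active adversary corrupting at most one server and any number of clients.*
2. *If all parties follow the protocol, it performs $t$-heavy-hitter detection with error rate $\beta$ and error margin $\max\{O(hL/\varepsilon),\ t_0-t\}$, where $t_0=O(hL^2/\varepsilon)$.*

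The protocol rests on the following statement, which does not mention servers.

**Theorem 2 (Sketch).** *There are an abelian group $\mathbb G$ with $\log_2|\mathbb G|\le D$, a randomized encoder $\mathsf{Enc}:[d]\to\mathbb G$, and a data-independent random element $\mathsf{Noise}\in\mathbb G$ with the following properties.*

1. *For every item $x$ and every choice of the public hash functions, $\mathsf{Noise}+\mathsf{Enc}(x)\approx_{\varepsilon/2,\delta/4}\mathsf{Noise}$.*
2. *For all $x_1,\dots,x_n$, with probability at least $1-\beta$, the sum $\mathsf{Noise}+\sum_i\mathsf{Enc}(x_i)$ decodes to a histogram with $\ell_\infty$ error $O(hL/\varepsilon)$.*

*Encoding, sampling the noise and decoding take time polynomial in $D$.*

For constant $h$, $\delta\le1/n$ and $\beta\ge\delta$, the error in Theorem 2 is $O(\frac1\varepsilon\log\frac1\delta)$. For $d\ge1/\delta$ and $n$ larger than this bound, that is optimal even for a curator [5]. If the result is withheld from the helper and its colluding clients, two servers achieve this error too (Remark 14).

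| Protocol | Margin at $t=1$ | Server interaction | Cryptography | Cost in $d$ |
|---|---|---|---|---|
| One-hot, bounded noise (cf. [6]) | $\log n$ | one round | none | $d$ |
| GaussTrie [1] | $\sqrt{\log d}\,\log n$ | $\log d$ rounds | symmetric-key | $\log d$ |
| HPI+GaussTrie [1] | $\log^{3/2}n$ | $\log n$ rounds | oblivious transfer | $\log d$ |
| Sparse histograms [8], [9] | $\log n$ | interactive | public-key | $\mathrm{polylog}\,d$ |
| Theorem 1 | $\log^2 n$ | one message | none | $\mathrm{polylog}\,d$ |
| Remark 14 (result withheld from helper) | $\log n$ | one message | none | $\mathrm{polylog}\,d$ |

TABLE 1: Two-server protocols for $\beta,\delta=1/\mathrm{poly}(n)$. We omit constants, factors of $\log\log d$, and a factor $1/\varepsilon$ in every margin. The cryptographic protocols are far cheaper than ours in their dependence on $n$ and in concrete cost.

### 1.2. Other Related Work

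Balcer and Cheu [6] obtain domain-independent error in the shuffle model with $O(d)$ messages per client, and ask whether this can be reduced. The shuffle protocols of [13], [14] communicate less, but their error depends on $d$. Theorem 2 removes that dependence for one round of secure aggregation, provided one designated honest party supplies the noise. STAR [10] and Nebula [11] use threshold secret sharing, and need an oblivious pseudorandom function to protect guessable items.

Additive randomized encodings [15] compute a function from a sum of local encodings. Bitansky et al. [16] construct them with statistical security for all functions. That guarantee covers an observer of the full sum, whereas our adversary knows every client's report but one. For general functions, efficient encodings that resist such collusion require obfuscation [15], [17]. We avoid this barrier by using only local functions of single code symbols.

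Several tools are borrowed. Lemma 8 is an instance of non-interactive multiparty computation [18], and is analogous to the quasi-polynomial protocol for symmetric functions in [19]. Lemma 9 builds on the capped-sum encoding of [15]; the existence of such a gadget also follows from [16]. We also use weighted-degree polynomials [20], multisets represented as products [21], decoding of interleaved codes [22], sample-and-aggregate [23], and count-min estimates [24]. The new ingredient is the masking scheme of Section 4.

## 2. Definitions and Notation

### 2.1. Setting and Threat Model

Parties communicate synchronously over private, authenticated channels. A static adversary corrupts at most one server and any set of clients. It is computationally unbounded and may deviate arbitrarily. A missing or malformed message is read as $0$.

The public hash functions $H_1,\dots,H_h:[d]\to[B]$ are drawn independently from a universal family. Accuracy is for inputs fixed before this draw, while privacy holds for every draw. In running times, sampling from one of the explicit distributions below counts as one step.

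### 2.2. Differential Privacy

We write $V\approx_{a,b}V'$ if $\Pr[V\in E]\le e^a\Pr[V'\in E]+b$ for all events $E$, and likewise with $V$ and $V'$ exchanged.

**Definition 3.** A protocol is *$(\varepsilon,\delta)$-DP* if, for every adversary, changing one honest client's item yields $\approx_{\varepsilon,\delta}$-close joint distributions of the adversary's view and the published output.

Let $\mathsf{Lap}(a)$ be the distribution on integers $u$ with $|u|\le\lceil L/a\rceil$ that has mass proportional to $e^{-a|u|}$. Besides post-processing and basic composition, we use the following.

**Fact 4.**

- (a) *If $V\approx_{a,b}V'$ and $V'\approx_{a,b'}V''$, then $V\approx_{2a,\,e^a(b+b')}V''$.*
- (b) *If $N\leftarrow\mathsf{Lap}(a)$, then $N+1\approx_{a,e^{-L}}N$.*
- (c) *Let $V$ be a mixture of $V_0$ and of distributions that are each $\approx_{2,b}V_0$, where the latter have total weight at most $\gamma\le1/2$. Then $V\approx_{7\gamma,\gamma b}V_0$.*
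- (d) *A uniform $k\times k'$ matrix over a finite field $\mathbb F$, with $k\le k'$, has rank $k$ except with probability $1/(|\mathbb F|-1)$.*

Parts (a) and (d) are standard. Part (b) holds because each endpoint has mass at most $e^{-L}$. For (c), $\Pr[V\in E]$ lies between $(1-\gamma)\Pr[V_0\in E]$ and $(1+\gamma(e^2-1))\Pr[V_0\in E]+\gamma b$.

### 2.3. Heavy-Hitter Detection

Let $c_x$ be the number of clients holding $x$. We call $x$ *present* if $c_x\ge1$.

**Definition 5** (following [1]). A protocol performs *$t$-heavy-hitter detection with error margin $\Delta$ and error rate $\beta$* if, with probability at least $1-\beta$, its output contains every $x$ with $c_x>t+\Delta$ and no $x$ with $c_x<t$.

## 3. Technical Overview

### 3.1. The Obstacle

With one-hot vectors, a counter that exceeds the noise bound proves that its item is present. A short Gaussian sketch offers no such proof, since noise makes many absent items look frequent. We need evidence of presence that appears only once an item is frequent.

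The difficulty is that anyone holding a noisy sum can add reports and decode again, as often as they like. Under threshold secret sharing, for example, an adversary tests for $x$ by adding just enough shares of $x$. Secure computation prevents this by allowing one evaluation. We must instead make *everything* computable from the noise and one honest report private.

### 3.2. Our Solution

**Curves and thresholds.** View an item $x$ as a polynomial and consider its graph, a curve in a finite plane. Each cell of the plane has a secret random threshold, and is *open* if at least that many clients' curves pass through it. The decoder gets one value per cell. Open cells carry evaluations of a random low-degree polynomial, and the other cells carry uniform values.

A curve with fewer open cells than the degree is invisible, because so few evaluations are uniform. A curve with more open cells satisfies linear relations that expose it. An absent item is never exposed, since its curve meets the present curves in few cells.

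**Fixing one input.** Privacy requires that the whole function of the other inputs hide $x$. We make this function depend on the inputs through $\prod_l(Z+e_{x_l})$, where $e_x$ is the equation of the curve of $x$. Fixing one input then has two effects. It maps the random polynomials to new random polynomials that carry no trace of $x$. It also lowers the thresholds along the curve by one.

A threshold that drops to $0$ would reveal $x$. But the cells where this happens lie on one curve and number fewer than the degree, so they look exactly like cells with threshold $1$. What remains is a slight bias in the thresholds, which is differentially private.

**From a function to a sum.** Each cell's value depends on one field element per client. This lets us evaluate it from a sum without revealing more than the function of the other inputs.

**A malicious helper.** The helper chooses the noise, so it could make decoding depend on one client. We therefore run many copies, let each client enter at most one, and have the leader take a private vote among the copies.

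## 4. Ideal Functionality: Masked Tables

Let $r=\lceil\log_2d\rceil$, and identify items with distinct polynomials $x(T)\in\mathbb F_2[T]$ of degree less than $r$. Let $m$ and $q$ be the least powers of two with $m\ge(202L)^2$ and $q\ge(rm+3)^2$. Put

$$\sigma=\sqrt{qL},\qquad \eta=\frac1{8\sigma},\qquad K=\lceil q/2+\sigma\rceil .$$

Then $\sigma\ge rm+3$ and $m\eta\le1/8$. Let $\mathbb F$ be a finite extension of $\mathbb F_q$, to be fixed in Section 5.2.

A *cell* is a point of $\mathbb F_q^2$, and an *array* is a function from cells to $\mathbb F$. For an item $x$, let $e_x(T,Y)=Y-x(T)$, and let $\Gamma_x$ be the set of $q$ cells where $e_x$ vanishes. Distinct items' curves share fewer than $r$ cells. We also use a dummy input $\bot$, with $e_\bot=1$ and $\Gamma_\bot=\emptyset$.

Let $\mathcal C_a\subset\mathbb F[T,Y]$ be spanned by the monomials $T^iY^j$ of weighted degree $i+rj\le K+ra$. Note that $e_x\mathcal C_a\subseteq\mathcal C_{a+1}$. A polynomial defines an array by evaluation.

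> **Ideal Functionality 1: Masked tables**
>
> **Thresholds.** Independently for each cell $p$, let $\theta_p=1$ with probability $1/2$, let $\theta_p$ equal each of $2,\dots,m$ with probability $\eta$, and let $\theta_p=m+1$ otherwise.
>
> **Table.** Given $\theta$, a table $\lambda$ consists of arrays $\lambda_a=R_a+\xi_a$ for $0\le a\le m$. Here $R_a$ is uniform in $\mathcal C_a$, and $\xi_a(p)$ is uniform in $\mathbb F$ if $a<\theta_p$ and is $0$ otherwise. All choices are independent.
>
> **Value.** On inputs $x_1,\dots,x_m\in[d]\cup\{\bot\}$, the value of $\lambda$ is the array
> $$\sum_{a=0}^m\lambda_a\cdot[Z^a]\prod_{l=1}^m(Z+e_{x_l}),$$
> where $[Z^a]$ extracts a coefficient and arrays are multiplied cell by cell.
>
> **Decoding.** Given the values of $q^2$ tables, let $O'$ be the set of cells $p$ whose indicator array $\mathbf 1_p$ is *not* in their span. If $|O'|>rm$ and $O'\subseteq\Gamma_y$ for an item $y$, found by interpolation, output $y$. Otherwise output $\bot$.

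Once one input is fixed to $x$, the value as a function of the other inputs is determined by the *slice* $\lambda|x$, which consists of the arrays

$$(\lambda|x)_a=e_x\lambda_a+\lambda_{a+1},\qquad 0\le a<m .$$

**Theorem 6 (Privacy of tables).** *Sample $\theta$, and then any number of tables $\lambda^1,\dots,\lambda^J$ that are independent given $\theta$. For every item $x$,*

$$(\lambda^j|x)_{j\le J}\ \approx_{1,\,2e^{-L}}\ (\lambda^j|\bot)_{j\le J}.$$

*Proof.* For thresholds $\vartheta$ with values in $\{1,\dots,m\}$, let $\mathsf{Sim}(\vartheta)$ output arrays $R'_a+\xi'_a$ for $0\le a<m$. Here $R'_a$ is uniform in $\mathcal C_{a+1}$, and $\xi'_a(p)$ is uniform if $a<\vartheta_p$ and is $0$ otherwise, all independently. For $x\in[d]\cup\{\bot\}$ define

$$\theta^x_p=\begin{cases}\max(1,\theta_p-1)&p\in\Gamma_x,\\ \min(\theta_p,m)&p\notin\Gamma_x,\end{cases}\qquad F_x=\{p\in\Gamma_x:\theta_p=1\}.$$

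*Step 1: for fixed $\theta$ with $|F_x|\le K$, the slice $\lambda|x$ is distributed exactly as $\mathsf{Sim}(\theta^x)$.*

Write $(\lambda|x)_a=R'_a+\xi'_a$, where $R'_a=e_xR_a+R_{a+1}$ and $\xi'_a=e_x\xi_a+\xi_{a+1}$. Given $R_0,\dots,R_a$, the polynomial $R'_a$ is uniform in $\mathcal C_{a+1}$. So the $R'_a$ are independent and uniform, and they are independent of the $\xi'_a$.

The errors $\xi'$ are independent across cells. There are two cases for a cell $p$.

- If $p\notin\Gamma_x$, then $e_x(p)\ne0$, and the map from $\xi(p)$ to $\xi'(p)$ is triangular with nonzero diagonal. The $\xi'_a(p)$ with $a<\min(\theta_p,m)$ are therefore independent and uniform, and the rest are $0$.
- If $p\in\Gamma_x$, then $\xi'_a(p)=\xi_{a+1}(p)$. These are independent and uniform for $a<\theta_p-1$, and the rest are $0$.

This is the description of $\mathsf{Sim}(\theta^x)$, except that $\xi'_0$ is zero on $F_x$ where it should be uniform. The cells of $F_x$ have distinct first coordinates, there are at most $K$ of them, and $\mathcal C_1$ contains all polynomials in $T$ of degree at most $K$. Hence $R'_0$ is uniform on $F_x$. In both distributions, then, $R'_0+\xi'_0$ is a uniform array independent of the other arrays. This proves Step 1.

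*Step 2: $\theta^x\approx_{1,e^{-L}}\theta^\bot$.*

These are product distributions that differ only on the $q$ cells of $\Gamma_x$. On such a cell, they differ only in the masses of $1$ and $m$:

$$\theta^\bot_p:\ \ \tfrac12,\ \ \tfrac12-(m-2)\eta;\qquad\qquad \theta^x_p:\ \ \tfrac12+\eta,\ \ \tfrac12-(m-1)\eta .$$

All four masses are at least $3/8$. In either direction, the log-likelihood ratio of one cell thus lies in $[-4\eta,4\eta]$. Its mean is at most the $\chi^2$-divergence, which is at most $6\eta^2$. The total privacy loss has mean at most $6q\eta^2\le0.1$. Since $q(8\eta)^2=1/L$, Hoeffding's inequality shows that the loss exceeds $1$ with probability at most $e^{-2(0.9)^2L}\le e^{-L}$.

*Step 3.* The set $F_\bot$ is empty, so the slices at $\bot$ are distributed as $J$ runs of $\mathsf{Sim}(\theta^\bot)$. The size of $F_x$ is binomial with mean $q/2$, so $\Pr[|F_x|>K]\le e^{-2\sigma^2/q}=e^{-2L}$. The slices at $x$ are therefore within statistical distance $e^{-2L}$ of $J$ runs of $\mathsf{Sim}(\theta^x)$. Step 2 and post-processing give the theorem, as $e^{-L}+e\cdot e^{-2L}\le2e^{-L}$. ∎

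**Theorem 7 (Accuracy of tables).** *Sample $\theta$ and $q^2$ tables, evaluate them all on the same fixed multiset of $m$ inputs, and decode.*

1. *Except with probability $1/(|\mathbb F|-1)$, the output is $\bot$ or one of the inputs.*
2. *If at least $25L$ inputs equal an item $x$ and the rest are $\bot$, the output is $x$ except with probability $e^{-2L}+1/(|\mathbb F|-1)$.*

*Proof.* Let $k_p$ be the number of inputs whose curves contain $p$, and let $O=\{p:k_p\ge\theta_p\}$ be the set of open cells. Let $V$ be the space of arrays that agree on $O$ with a polynomial in $\mathcal C_m$. We first show that, given $\theta$, each value is uniform in $V$.

Put $P_a=[Z^a]\prod_l(Z+e_{x_l})$. This polynomial has weighted degree at most $r(m-a)$, and $P_m=1$. So $\sum_aR_aP_a$ is uniform in $\mathcal C_m$. At a cell $p$, the product has a root of multiplicity exactly $k_p$ at $Z=0$. So $\sum_{a<\theta_p}\xi_a(p)P_a(p)$ is zero if $p\in O$ and uniform otherwise, independently across cells. The value is the sum of these two parts, so it is uniform in $V$.

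Since $\dim V\le q^2$, the values span $V$ except with probability $1/(|\mathbb F|-1)$. Assume they do. Then $O'\subseteq O$.

For part 1, every open cell lies on the curve of some input. If $y$ is not an input, then $|\Gamma_y\cap O|\le rm$, so $y$ is not output.

For part 2, let $c\ge25L$ be the number of copies of $x$. Then $O\subseteq\Gamma_x$, and $|O|$ is binomial with mean $q/2+(c-1)\eta q\ge q/2+3\sigma$. Except with probability $e^{-2L}$,

$$|O|\ge q/2+2\sigma\ge K+rm+2 .$$

Suppose that $\mathbf 1_p\in V$ for some $p\in O$. Then some $f\in\mathcal C_m$ equals $1$ at $p$ and vanishes on the rest of $O$. The polynomial $f(T,x(T))$ is nonzero, has degree at most $K+rm$, and has at least $K+rm+1$ roots, which is impossible. So $O'=O$, and the output is $x$. ∎

## 5. A Two-Server Protocol

We first realize the tables by addition, in a unit we call a *block*. We then assemble blocks into the sketch, and finally give the protocol.

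### 5.1. Two Encoding Tools

Let $\mathcal P_k$ be the space of polynomials in $\mathbb F[Z]$ of degree at most $k$. For a linear functional $\phi$ on $\mathcal P_m$ and $z\in\mathbb F$, let $\phi|z$ be the functional $g\mapsto\phi((Z+z)g)$ on $\mathcal P_{m-1}$. If $\phi(Z^a)=\lambda_a(p)$ and $z=e_x(p)$, then $(\phi|z)(Z^a)=(\lambda|x)_a(p)$.

The first tool evaluates $\phi$ so that all positions but one, taken together, reveal only a slice.

**Lemma 8 (Labels).** *For $m$ a power of two there are an integer $w\le(m+2)^{\log_2m}$, a function $\mathsf{Eval}$, and a randomized algorithm that turns $\phi$ into affine maps $A_1,\dots,A_m:\mathbb F\to\mathbb F^w$, such that:*

1. *$\mathsf{Eval}(A_1(z_1),\dots,A_m(z_m))=\phi\big(\prod_l(Z+z_l)\big)$ for all $z_1,\dots,z_m$.*
2. *For each $i$, the distribution of $\big(A_i(z),(A_l)_{l\ne i}\big)$ depends on $(\phi,z)$ only through $\phi|z$.*

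*The algorithms use $\mathrm{poly}(m,w)$ field operations.*

The second tool delivers one of two field elements through a sum, while hiding which one was chosen.

**Lemma 9 (Selection).** *Let $\kappa\ge5$ and $|\mathbb F|\ge4^\kappa$. There are an abelian group $\mathbb G_0$ with $\log|\mathbb G_0|=O(\kappa^3\log|\mathbb F|)$ and efficient randomized maps $\mathsf{Offer}:\mathbb F^2\to\mathbb G_0$ and $\mathsf{Choose}:\{0,1\}\to\mathbb G_0$, such that the sum $\mathsf{Offer}(\ell_0,\ell_1)+\mathsf{Choose}(b)$ satisfies the following.*

1. *It can be opened efficiently to $\ell_b$, except with probability $2^{-\kappa}$.*
2. *It is within statistical distance $2^{-\kappa}$ of a distribution determined by the value $\ell_b$ alone.*

Both lemmas are proved in Appendix A.

### 5.2. Inverting by Addition

A block has $J=4q^2$ *repetitions*, each with $m$ *slots*. A slot holds an occupancy counter modulo $n+2L+1$. It also holds one copy of $\mathbb G_0$ for each cell $p$, coordinate $k\le w$ and bit position $v\le\log_2q$.

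Let $W=Jmq^2w\log_2q$ be the number of these copies, and let $\kappa=8L+\lceil\log_2W\rceil$. Take $\mathbb F$ to be the smallest extension of $\mathbb F_q$ with $|\mathbb F|\ge4^\kappa$. Then

$$W2^{-\kappa}+\frac1{|\mathbb F|-1}\le2\cdot2^{-8L}\le e^{-5L}.\tag{1}$$

The *bits* of an element of $\mathbb F_q$ are its coordinates in a fixed basis $(\omega_v)$ over $\mathbb F_2$.

> **Figure 1: A block**
>
> **$\mathsf{Report}(x)$, for $x\in[d]\cup\{\bot\}$.** In each repetition, pick an independent uniform slot. Set its counter to $1$, and put $\mathsf{Choose}(\text{bit }v\text{ of }e_x(p))$ in each of its copies $(p,k,v)$. Everything else is $0$.
>
> **$\mathsf{BlockNoise}$.**
> 1. Sample $\theta$, and one table $\lambda^j$ for each repetition $j$.
> 2. For each $j$ and $p$, apply Lemma 8 to the functional $Z^a\mapsto\lambda^j_a(p)$.
> 3. If coordinate $k$ of the resulting map $A_i$ is $z\mapsto\alpha+\alpha'z$, pick uniform elements $\rho_v\in\mathbb F$ subject to $\sum_v\rho_v=\alpha$. Put $\mathsf{Offer}(\rho_v,\rho_v+\alpha'\omega_v)$ in copy $(p,k,v)$ of slot $i$ of repetition $j$. Call the resulting element, with all counters $0$, $\mathsf{Base}$.
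> 4. Sample $N\leftarrow\mathsf{Lap}(1)$, and add $L+N$ independent copies of $\mathsf{Report}(\bot)$.
>
> **$\mathsf{Invert}$.**
> 1. Call a repetition *clean* if all its counters are $0$ or $1$. Take the first $q^2$ clean repetitions.
> 2. Fill each of their empty slots as a report of $\bot$ would.
> 3. Open every copy of $\mathbb G_0$, sum over $v$, and apply $\mathsf{Eval}$ at each cell.
> 4. Decode the resulting $q^2$ arrays as in Ideal Functionality 1.
>
> If any step cannot be carried out, output $\bot$.

**Theorem 10 (Privacy of a block).** *For every item $x$,*

$$\mathsf{BlockNoise}+\mathsf{Report}(x)\approx_{2,\,11e^{-L}}\mathsf{BlockNoise}.$$

*Proof.* We simulate $\mathsf{Base}+\mathsf{Report}(x)$ from the slices $(\lambda^j|x)_j$, using the same simulator for every $x\in[d]\cup\{\bot\}$.

In each repetition, the simulator picks a uniform slot $i$ and sets its counter to $1$. For each cell $p$, Lemma 8 lets it sample $A_i(e_x(p))$ together with the other maps $A_l$. It fills the other slots exactly as in $\mathsf{Base}$. In slot $i$, for fixed $p$ and $k$, the selected field elements are uniform subject to summing to coordinate $k$ of $A_i(e_x(p))$. The simulator samples them and applies part 2 of Lemma 9 to each.

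By (1), the simulation has statistical error at most $e^{-5L}$. Theorem 6 now gives

$$\mathsf{Base}+\mathsf{Report}(x)\approx_{1,\,3e^{-L}}\mathsf{Base}+\mathsf{Report}(\bot).$$

Adding the dummy reports is post-processing, so the same holds with $\mathsf{BlockNoise}$ in place of $\mathsf{Base}$. Finally, adding $\mathsf{Report}(\bot)$ to $\mathsf{BlockNoise}$ amounts to replacing $N$ by $N+1$. Fact 4(b) and Fact 4(a) complete the proof. ∎

**Theorem 11 (Accuracy of a block).** *Run $\mathsf{Invert}$ on the sum of $\mathsf{BlockNoise}$ and independent reports of at most $n$ fixed items.*

1. *Except with probability $e^{-5L}$, the output is $\bot$ or a reported item.*
2. *If all the reports are of $x$, and their number is between $25L$ and $200L$, the output is $x$ except with probability $e^{-L}$.*

*Proof.* The counters do not wrap around. Condition on $N$ and on all choices of slots, which are independent of the tables. Once filled, every clean repetition holds the same multiset of $m$ inputs: the reported items, padded with $\bot$. Except with probability $W2^{-\kappa}$, all openings are correct, and the arrays are then the values of the tables on this multiset. Part 1 follows from Theorem 7 and (1).

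In part 2 there are at most $202L$ reports, including dummies. A repetition fails to be clean with probability at most $(202L)^2/(2m)\le1/2$, independently given $N$. So fewer than $q^2$ are clean with probability at most $e^{-q^2/2}$. By Theorem 7, the total failure probability is at most $e^{-q^2/2}+e^{-2L}+e^{-5L}\le e^{-L}$. ∎

Since $q=O((rm)^2)$ and $m=O(L^2)$, a block occupies $O(W\kappa^4)\le(\log d)^9L^{O(\log L)}$ bits.

### 5.3. The Sketch

Hashing separates distinct items, and subsampling brings each frequent item's count into the range of Theorem 11. The sketch has a parameter $S\in\{1,2L+1\}$, the number of copies. Put

$$\gamma=\varepsilon/28,\qquad \mathsf{tail}=\lceil4hL/\varepsilon\rceil,\qquad t_0=100hSL/\gamma .$$

> **Figure 2: The sketch**
>
> **Group.** There is a *bucket counter*, modulo $2(n+2\,\mathsf{tail})+1$, for each $(\tau,b)\in[h]\times[B]$. There is a block for each $(\tau,\ell,s,b)\in[h]\times[\lceil\log_2n\rceil]\times[S]\times[B]$.
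>
> **$\mathsf{Enc}(x)$.** Put $1$ in bucket counter $(\tau,H_\tau(x))$ for every $\tau$. Pick at most one triple $(\tau,\ell,s)$, each with probability $\gamma2^{-\ell}/(hS)$. If a triple is picked, put $\mathsf{Report}(x)$ in block $(\tau,\ell,s,H_\tau(x))$.
>
> **$\mathsf{Noise}$.** Put an independent $\mathsf{Lap}(\varepsilon/(4h))$ sample in every bucket counter, and an independent $\mathsf{BlockNoise}$ in every block.
>
> **Reading a sum.** Run $\mathsf{Invert}$ on every block, and let $\mathsf{votes}(x)$ be the number of blocks that output $x$. Let $\hat c_x$ be the minimum of the bucket counters $(\tau,H_\tau(x))$, read as signed integers.

The group has at most $D$ bits, and there are at most $e^{4L}$ blocks.

**Lemma 12 (Privacy of the sketch).** *For all hash functions and every item $x$, we have $\mathsf{Noise}+\mathsf{Enc}(x)\approx_{\varepsilon/2,\delta/4}\mathsf{Noise}$.*

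*Proof.* The encoding shifts $h$ bucket counters by one. By Fact 4(b) and composition, this costs $(\varepsilon/4,he^{-L})$. With probability at most $\gamma$ it also adds a report to one block. By Theorem 10 and Fact 4(c), this costs $(\varepsilon/4,e^{-L})$. The counters and blocks are independent, and $(h+1)e^{-L}\le\delta/4$. ∎

**Lemma 13 (Accuracy of the sketch).** *With probability at least $1-\beta$, reading $\mathsf{Noise}+\sum_i\mathsf{Enc}(x_i)$ gives all of the following.*

- (a) *Every present item has, for some $\tau$, a bucket that it shares with no other present item. Consequently $|\hat c_x-c_x|\le\mathsf{tail}$ for every present $x$.*
- (b) *Only present items receive votes.*
- (c) *Every $x$ with $c_x\ge t_0$ receives at least $S$ votes.*

*Proof.* A present item collides under all $h$ hash functions with probability at most $(n/B)^h\le\beta/(4n)$. So the first statement of (a) fails with probability at most $\beta/4$. When it holds, every bucket counter of $x$ is at least $c_x-\mathsf{tail}$, and the unshared one is at most $c_x+\mathsf{tail}$.

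By Theorem 11 and a union bound over blocks, (b) fails with probability at most $e^{-L}$.

For (c), fix hash functions satisfying (a), an item $x$ with $c_x\ge t_0$, and an index $\tau$ for which its bucket is unshared. Block $(\tau,\ell,s,H_\tau(x))$ receives only reports of $x$. Their number is binomial with mean $c_x\gamma2^{-\ell}/(hS)$. This mean is at least $50L$ at $\ell=1$ and at most $1$ at the last level, so it lies in $[50L,100L]$ for some $\ell$.

At that level, Chernoff bounds put the number in $[25L,200L]$ except with probability $e^{-L}$. By Theorem 11, each of the $S$ blocks then outputs $x$ except with probability $2e^{-L}$. There are at most $Sn/t_0\le n$ such pairs of an item and a block.

The total failure probability is at most $\beta/4+(2n+1)e^{-L}\le\beta$. ∎

*Proof of Theorem 2.* Take $S=1$. Report $\hat c_x$ for items with a vote, and $0$ for all others. By Lemma 13 the error is at most $\max(\mathsf{tail},t_0)=O(hL/\varepsilon)$. Privacy is Lemma 12. ∎

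### 5.4. The Protocol and Its Security

> **Figure 3: The protocol, using the sketch with $S=2L+1$**
>
> 1. Client $i$ picks a uniform $u_i\in\mathbb G$. It sends $u_i$ to the helper and $\mathsf{Enc}(x_i)-u_i$ to the leader.
> 2. The helper sends $\mathsf{Noise}+\sum_iu_i$ to the leader.
> 3. The leader sums everything it has received, and adds a fresh $\mathsf{Lap}(\varepsilon/(4h))$ sample to every bucket counter. It reads the result as in Figure 2.
> 4. For each item with a vote, the leader samples $N_x\leftarrow\mathsf{Lap}(1)$. It calls $x$ a *candidate* if $\mathsf{votes}(x)+N_x>L$.
> 5. The leader publishes the candidates with $\hat c_x\ge t+2\,\mathsf{tail}$.

*Proof of Theorem 1.* We prove accuracy, and then privacy for each choice of corrupted server. An adversary that corrupts only clients is a special case of either.

**Accuracy.** Assume the conclusions of Lemma 13. After the leader's additional noise, $|\hat c_x-c_x|\le2\,\mathsf{tail}$ for all present items. Every candidate is present, so no item with $c_x<t$ is published. An item with $c_x\ge t_0$ has at least $2L+1$ votes, so it is a candidate. It is published if also $c_x\ge t+4\,\mathsf{tail}$. The margin is therefore at most $\max\{4\,\mathsf{tail},\,t_0-t\}$.

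**Corrupted leader.** The shares that honest clients send to the leader are uniform and independent of their encodings. Whatever the corrupted clients send to the helper is therefore also independent of those encodings. From these shares, its own coins, and

$$\mathsf{Noise}+\sum_{i\text{ honest}}\mathsf{Enc}(x_i),$$

the adversary can compute the helper's message, and hence its whole view and the output. So for each honest client $i$, the view and output are a post-processing of $\mathsf{Noise}+\mathsf{Enc}(x_i)$. Apply Lemma 12 to the old and the new item. Fact 4(a) then gives $(\varepsilon,\delta)$-DP.

**Corrupted helper.** Before the output is published, the adversary's view is independent of the honest encodings. The leader's sum is $\Omega+\sum_{i\text{ honest}}\mathsf{Enc}(x_i)$, where $\Omega\in\mathbb G$ is an arbitrary element determined by that view.

Fix an honest client $i$. Condition on the adversary's view, the other clients' encodings, and the coins used by $\mathsf{Invert}$. We compare the real execution with one in which $\mathsf{Enc}(x_i)$ is replaced by $0$.

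By the leader's noise in step 3, the bucket counters of the two executions are $\approx_{\varepsilon/4,\,he^{-L}}$-close.

Since $N_x\le L$, step 4 would be unchanged if the leader sampled $N_x$ for every item of the domain. Changing the contents of one block in any way changes at most two vote totals, each by one. By Fact 4(b), such a change leaves the candidate set $\approx_{2,\,2e^{-L}}$-close. Client $i$ changes at most one block, and does so with probability at most $\gamma$. By Fact 4(c), the candidate sets of the two executions are $\approx_{\varepsilon/4,\,e^{-L}}$-close.

The bucket counters and the candidate set are independent under our conditioning, and together they determine the output. The outputs are thus $\approx_{\varepsilon/2,\delta/4}$-close. Apply this to the old and the new item, use Fact 4(a), and average over the conditioning. This gives $(\varepsilon,\delta)$-DP. ∎

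**Remark 14.** Suppose the output is never shown to the helper or to clients colluding with it. A corrupted helper then learns nothing, so the vote and the leader's noise are unnecessary. Running steps 1 and 2 with $S=1$ and decoding as in Theorem 2 gives error $O(hL/\varepsilon)$. The proof for a corrupted leader is unchanged.

## 6. Limitations and Open Problems

Our protocol does not compete with HPI in practice. Its reports are longer than $n$ bits, and the exponent of $\log d$ is large. Our accuracy guarantee assumes that all parties follow the protocol, and a malicious party can suppress output.

Two questions remain. First, is the extra factor of $L$ in Theorem 1 necessary when a malicious helper sees the output? Second, our decoder handles only one copy of $\mathsf{Noise}$. Is there a sketch of similar size that can be decoded after several parties each add noise that suffices for privacy on its own?

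## Appendix A. Deferred Proofs

### A.1. Labels

*Proof of Lemma 8.* We use induction on $m$. For $m=1$, take $w=1$, let $A_1(z)=\phi(Z+z)$, and let $\mathsf{Eval}$ be the identity. Part 2 holds because $A_1(z)=(\phi|z)(1)$.

For $m\ge2$, let $s=m/2+1$ and identify $\mathcal P_{m/2}$ with $\mathbb F^s$. Let $\Phi$ be the $s\times s$ matrix with $\phi(PQ)=P^\top\Phi Q$. Independently sample uniform invertible matrices $U_1,U_2$ and a uniform matrix $C$, all $s\times s$. Put

$$M_1=\begin{pmatrix}U_1\\ U_2^{-\top}(\Phi-C)^\top\end{pmatrix},\qquad M_2=\begin{pmatrix}U_1^{-\top}C\\ U_2\end{pmatrix}.$$

Then $M_1^\top M_2=C+(\Phi-C)=\Phi$.

Each row of $M_1$ or $M_2$ is a functional on $\mathcal P_{m/2}$. Apply the construction independently to each row. Assign the rows of $M_1$ to the first $m/2$ positions and the rows of $M_2$ to the rest, and concatenate the maps at each position. This multiplies $w$ by $2s=m+2$.

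Let $P$ and $Q$ be the products of $Z+z_l$ over the two halves. The function $\mathsf{Eval}$ recursively obtains $M_1P$ and $M_2Q$ and returns their inner product, which is $\phi(PQ)$. This proves part 1.

For part 2, let $E$ be the $s\times(s-1)$ matrix of multiplication by $Z+z$. It is injective, and both $\Phi^\top E$ and $\Phi E$ are determined by $\phi|z$.

Suppose $i$ is in the first half. By induction, it suffices to sample $(M_1E,M_2)$ from $\phi|z$. Put $C'=U_1^{-\top}C$ and $U'=U_1E$. Whatever $\phi$ and $z$ are, $C'$ is a uniform matrix, $U'$ is a uniform injective matrix, and $C',U',U_2$ are independent. Moreover,

$$M_1E=\begin{pmatrix}U'\\ U_2^{-\top}(\Phi^\top E-C'^\top U')\end{pmatrix},\qquad M_2=\begin{pmatrix}C'\\ U_2\end{pmatrix},$$

as required.

If $i$ is in the second half, put $C''=U_2^{-\top}(\Phi-C)^\top$ and $U''=U_2E$. These have the same distributions as $C'$ and $U'$, and $C'',U'',U_1$ are independent. Now

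$$M_1=\begin{pmatrix}U_1\\ C''\end{pmatrix},\qquad M_2E=\begin{pmatrix}U_1^{-\top}(\Phi E-C''^\top U'')\\ U''\end{pmatrix},$$

which can again be sampled from $\phi|z$. ∎

### A.2. Selection

*Proof of Lemma 9.* An element of $\mathbb G_0$ consists of a counter modulo $2\kappa+1$ and, for each $s\in\{0,\dots,2\kappa\}$, two square matrices over $\mathbb F$: a matrix $M_s$ of order $s+1$, and a matrix $M'_s$ of order $2\kappa-s+1$. A *random term* is a matrix $uv^\top$ with $u$ and $v$ independent and uniform.

For $a\in\{0,\dots,\kappa\}$, let $\mathsf{Fill}(a)$ have counter $a$, a sum of $a$ fresh random terms in every $M_s$, and a sum of $\kappa-a$ fresh random terms in every $M'_s$.

- $\mathsf{Choose}(b)$ samples $a$ from $\mathrm{Bin}(\kappa,1/2)$ conditioned on $a\equiv b\pmod2$, and outputs $\mathsf{Fill}(a)$.
- $\mathsf{Offer}(\ell_0,\ell_1)$ samples $a'\leftarrow\mathrm{Bin}(\kappa,1/2)$ and computes $\mathsf{Fill}(a')$. For each $s$, it picks uniform $\mu_s,\mu'_s$ subject to $\mu_s+\mu'_s=\ell_{(s-a')\bmod2}$. It adds them to the bottom-right entries of $M_s$ and $M'_s$, respectively.

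In the sum, the counter is $s^*=a+a'$, and $\mu_{s^*}+\mu'_{s^*}=\ell_b$. Every $M_s$ contains $s^*$ random terms, and every $M'_s$ contains $2\kappa-s^*$.

*Part 1.* Without $\mu_{s^*}$, the matrix $M_{s^*}$ has order $s^*+1$ and rank at most $s^*$. Its top-left $s^*\times s^*$ block is a product of two uniform square matrices, so it is invertible except with probability $2/(|\mathbb F|-1)$. In that case the Schur complement of this block in $M_{s^*}$ equals $\mu_{s^*}$. The same argument recovers $\mu'_{s^*}$. The total failure probability is at most $4/(|\mathbb F|-1)\le2^{-\kappa}$.

*Part 2.* Fix $a$ and $a'$. For $s<s^*$, the random terms of $M_s$ sum to $UV^\top$, where $U$ and $V$ are uniform $(s+1)\times s^*$ matrices. This product is uniform whenever $U$ has full row rank. So, up to statistical distance $1/(|\mathbb F|-1)$, the matrix $M_s$ is uniform and independent of $\mu_s$. The element $\mu'_s$ is uniform on its own, so the pair $(M_s,M'_s)$ can be simulated from $s^*$. For $s>s^*$, the same holds with $M_s$ and $M'_s$ exchanged. Hence the sum is within $2\kappa/(|\mathbb F|-1)\le2^{-\kappa-1}$ of a distribution determined by $(s^*,\ell_b)$.

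It remains to show that $s^*$ hides $b$. Its probability generating function is

$$\frac{(1+y)^\kappa+(-1)^b(1-y)^\kappa}{2^\kappa}\cdot\frac{(1+y)^\kappa}{2^\kappa}=\frac{(1+y)^{2\kappa}}{4^\kappa}+(-1)^b\,\frac{(1-y^2)^\kappa}{4^\kappa}.$$

The coefficients of the last term have absolute values summing to $2^{-\kappa}$. So $s^*$ is within $2^{-\kappa-1}$ of $\mathrm{Bin}(2\kappa,1/2)$ for either value of $b$. The two errors sum to at most $2^{-\kappa}$. ∎
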